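# Rank Thresholds and Gap Bounds for Low-Rank Optimization with Spherical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A semidefinite program (SDP) with unit diagonal and $n\times n$ cost $C$ can be replaced by a nonconvex problem over $n$ unit vectors in $\mathbb R^p$. Wen and Yin proved that every local solution is global if $p>n-\mathrm{mr}(C)$, where $\mathrm{mr}(C)$ is the least rank of $C+D$ over diagonal $D$. We lower this threshold to $p>\min\{\kappa(C),\,n-\mathrm{mr}(C)\}$ for every symmetric $C$, where $\kappa(C)\le\mathrm{mr}(C)$ is the largest rank of an off-diagonal block. The resulting condition $p>\min\{\mathrm{mr}(C),\,n-\mathrm{mr}(C)\}$ is best possible for every $n$ and every positive value of $\mathrm{mr}(C)$. We then treat costs that are only close to a symmetric matrix $L$ of rank $r$. If $p\ge r+2$, the optimality gap of every second-order stationary point is bounded in terms of $C-L$, however large $L$ is. If $p\ge 2r+2$, it is at most the range of the objective $C-L$ divided by $p-2r-1$. A refined form of this bound is exactly sharp for positive semidefinite $L$. Consequently the gap is $O(n\|C\|_F/p^{3/2})$ for all $C$ and $p\ge2$, which is optimal up to a constant.

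**Keywords** Spherical constraint · maxcut SDP · Burer–Monteiro factorization · global optimality · cut rank · Grothendieck-type inequality

**Mathematics Subject Classification** 90C22 · 90C26 · 90C27

## 1 Introduction

Semidefinite relaxations of maxcut and other binary quadratic programs constrain only the diagonal of the matrix variable. They have the form

$$\max_{X\in\mathcal E}\ \langle C,X\rangle,\qquad \mathcal E:=\{X\succeq0:\ X_{ii}=1,\ i=1,\dots,n\},\tag{1}$$

where $C$ is real and symmetric. The factorization $X=V^\top V$ of Burer and Monteiro [4] gives a smaller problem with spherical constraints:

$$\max_{V=[V_1,\dots,V_n]\in\mathbb R^{p\times n}}\ \mathcal F(V):=\langle C,V^\top V\rangle,\quad\text{s.t. }\|V_i\|_2=1,\ i=1,\dots,n.\tag{2}$$

We write $\mathrm{gap}(V)$ for the optimal value of (1) minus $\mathcal F(V)$. Let

$$\mathrm{mr}(C):=\min\{\mathrm{rank}(C+D):\ D\text{ diagonal}\}.$$

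Wen and Yin [12, Theorem 3] proved that every local maximizer of (2) has zero gap once $p\ge\min\{n,\ n+1-\mathrm{mr}(C)\}$. This bound deteriorates as $\mathrm{mr}(C)$ decreases, and it gives no information for smaller $p$. We address both limitations.

### 1.1 Thresholds and Gap Bounds

Define the *maximum cut rank*

$$\kappa(C):=\max_{B\subseteq\{1,\dots,n\}}\mathrm{rank}(C_{B,B^c}).$$

Theorem 1 shows that every second-order stationary point of (2) solves (1) as soon as

$$p\ \ge\ \bar p:=1+\min\{\kappa(C),\ n-\mathrm{mr}(C)\}.\tag{3}$$

This never exceeds the threshold in [12]. For maxcut on a complete $k$-partite graph, for instance, $\bar p\le k+1$, while the earlier threshold is at least $n-k+1$. The number $\kappa(C)$ can be found, with probability one, from the rank of a single random matrix.

Theorem 2 also applies below the threshold. For a symmetric matrix $L$, let

$$\omega_L(V):=\langle C-L,V^\top V\rangle-\min_{X\in\mathcal E}\langle C-L,X\rangle.\tag{4}$$

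This is at most the range of $\langle C-L,\cdot\rangle$ on $\mathcal E$. Suppose that $L$ has rank $r$ and $r_-$ negative eigenvalues. Then every second-order stationary point satisfies

$$\mathrm{gap}(V)\le\frac{\omega_L(V)}{p-r-r_--1}\qquad\text{and}\qquad\mathrm{gap}(V)\le\frac{p\,\omega_L(V)}{p-r-1},\tag{5}$$

each whenever its denominator is positive. The matrix $L$ is arbitrary and need not be known to the solver. When $L\succeq0$, the first coefficient is optimal for all $r$ and all $p\ge r+2$.

### 1.2 Relationships to Existing Work

#### 1.2.1 Exact thresholds

Boumal, Voroninski and Bandeira [3] showed that second-order stationary points are optimal for almost every $C$ if $p(p+1)/2>n$, and for every $C$ if $p>n/2$. The first bound is essentially tight [10], and so is the second [8]. Since $\kappa(C)\le n/2$, the threshold (3) contains the second bound. It does not improve the first.

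Wang and Xia [11] proved that $p\ge\mathrm{rank}(C)$ suffices when $C\succeq0$. They note that their threshold does not extend to arbitrary symmetric costs, since a diagonal shift can change the rank. By (3), $p\ge\mathrm{rank}(C)+1$ suffices for every signature, and Proposition 1 shows that the extra unit is needed.

Wu [13] obtained the threshold $2k$ for costs of rank-width $k$, but only at stationary points that are non-flat. Theorem 1 places no restriction on the stationary point.

#### 1.2.2 Gap bounds

Let $R$ be the range of $\langle C,\cdot\rangle$ on $\mathcal E$. Mei, Misiakiewicz, Montanari and Oliveira [7] proved $\mathrm{gap}(V)\le R/(p-1)$. Wang and Xia [11] sharpened this to $R/p$, the best general bound known to us. Neither result needs the first-order condition.

At second-order stationary points, the bound $R/p$ is equivalent to the case $L=0$ of the first inequality in (5), because $\omega_0(V)=R-\mathrm{gap}(V)$. The freedom to choose $L$ removes the dependence on the largest eigenvalues of $C$. For unweighted maxcut, it reduces the rank that guarantees an additive error $\delta n^2$ from $O(\delta^{-1})$ to $O(\delta^{-2/3})$. Guarantees that separate signal from noise were known for particular planted models; see, for example, [1].

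#### 1.2.3 Borrowed ideas

Testing the second-order condition with matrices $ax^\top$ is standard [3, 12], and projecting them onto the tangent space is the method of [1, 7, 11]. Our corrections differ in that they also annihilate a prescribed subspace.

Lemma 2 is an instance of Lovász's determinantal approach to matroid parity [6]. The trace count in Lemma 4 is related to the majorization theorem for Schur products [2]. The representation of unit vectors by anticommuting matrices is used as in Tsirelson [9]. The examples in Section 4.1 are weighted versions of the construction of O'Carroll, Srinivas and Vijayaraghavan [8].

### 1.3 Notation

We use $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. The $i$th column of $Z$ is $Z_i$, and $V_B$ consists of the columns indexed by $B$. The coordinate vectors are $e_i$, and $e$ is the all-ones vector. For matrices and linear maps, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and operator norms. The $k$th largest singular value is $\sigma_k$, with $\sigma_k=0$ for $k>n$. The Schatten norm is $\|A\|_{(s)}:=(\sum_k\sigma_k(A)^s)^{1/s}$.

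### 1.4 Organization

Section 2 gives the optimality conditions and proves (3). Section 3 proves (5), allowing errors in stationarity. Section 4 treats sharpness and derives spectral bounds.

## 2 An Exact Rank Threshold

### 2.1 Optimality Conditions

For a feasible $V$, let $\Lambda$ be the diagonal matrix with $\Lambda_{ii}=(CV^\top V)_{ii}$. Put

$$S:=\Lambda-C,\qquad\mathcal T_V:=\{Z\in\mathbb R^{p\times n}:\ V_i^\top Z_i=0,\ i=1,\dots,n\}.$$

Given $\epsilon\ge0$, we call $V$ *$\epsilon$-stationary* if

$$\|VS\|_F\le\epsilon\sqrt n\quad\text{and}\quad\mathrm{tr}(ZSZ^\top)\ge-\epsilon\|Z\|_F^2\ \text{ for all }Z\in\mathcal T_V.\tag{6}$$

When $\epsilon=0$, we call $V$ *second-order stationary*.

**Lemma 1** *1) Every local maximizer of (2) is second-order stationary.*

*2) If $X^*$ solves (1), then $\mathrm{gap}(V)=-\langle S,X^*\rangle$ for every feasible $V$. Hence $\mathrm{gap}(V)\le\mathrm{tr}(\Delta)$ for every diagonal $\Delta$ with $S+\Delta\succeq0$.*

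*Proof* Part 1): The constraint gradients in (2) are linearly independent, so the first- and second-order necessary conditions hold. The first gives $VC=V\Lambda'$ for a diagonal $\Lambda'$. Taking the inner product of column $i$ with $V_i$ shows that $\Lambda'=\Lambda$. The second is then the curvature inequality in (6) with $\epsilon=0$.

Part 2): Since $X^*$ has unit diagonal, $\langle\Lambda,X^*\rangle=\mathrm{tr}(\Lambda)=\mathcal F(V)$. The last assertion follows from $\langle S+\Delta,X^*\rangle\ge0$. ∎

### 2.2 The Cut Rank Bound

We first show how to bound and compute $\kappa(C)$.

**Lemma 2** *1) $\kappa(C)\le\min\{\mathrm{mr}(C),\ \nu\}$, where $\nu\le n/2$ is the matching number of the graph of nonzero off-diagonal entries of $C$.*

*2) For diagonal $D$, $\mathrm{rank}(DC-CD)\le2\kappa(C)$, with equality for almost every $D$.*

*Proof* Part 1): The block $C_{B,B^c}$ is a submatrix of every $C+D$. A nonzero $k\times k$ minor of this block has a nonzero term in its expansion, and that term is a matching of size $k$.

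Part 2): We have $DC-CD=\sum_iD_{ii}(e_iC_i^\top-C_ie_i^\top)$. This skew-symmetric matrix has rank at least $2k$ exactly when the $k$th exterior power of $\sum_iD_{ii}\,e_i\wedge C_i$ is nonzero. That power equals

$$k!\sum_{|B|=k}\Big(\prod_{i\in B}D_{ii}\Big)\bigwedge_{i\in B}(e_i\wedge C_i).$$

It is a nonzero polynomial in $D$ if and only if, for some $B$ of size $k$, the $2k$ vectors $e_i,C_i$ with $i\in B$ are independent. This means that $C_{B^c,B}$ has rank $k$. Such a $B$ exists if and only if $k\le\kappa(C)$. ∎

**Theorem 1** *Let $C$ be any real symmetric matrix, and let*

$$p>\min\{\kappa(C),\ n-\mathrm{mr}(C)\}.$$

*Then every second-order stationary point $V$ of (2) is globally optimal, and $V^\top V$ solves (1). In particular, this holds if $p>\min\{\mathrm{mr}(C),\ n-\mathrm{mr}(C)\}$.*

*Proof* By Lemma 1, it suffices to show that $S\succeq0$. Suppose not. Then $S$ has a negative principal minor, say $\det S_{B,B}<0$. Thus $S_{B,B}$ is nonsingular, and there is a vector $x$ supported on $B$ with $x^\top Sx<0$.

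If a unit vector $a$ were orthogonal to all columns of $V_B$, then $Z=ax^\top$ would belong to $\mathcal T_V$ and violate (6). Hence $\mathrm{rank}(V_B)=p$. Since $SV^\top=0$, it follows that

$$p\le n-\mathrm{rank}(S)\le n-\mathrm{mr}(C).$$

The rows of $SV^\top=0$ indexed by $B$ read

$$S_{B,B}V_B^\top=C_{B,B^c}V_{B^c}^\top.$$

The left side has rank $p$, so $p\le\kappa(C)$ as well. This contradicts the hypothesis. The last statement follows from Lemma 2. ∎

## 3 Gap Bounds

Throughout this section, $V$ is $\epsilon$-stationary and $L$ is symmetric, with $r_+$ positive and $r_-$ negative eigenvalues. We write $r=r_++r_-$ and

$$L=PP^\top-NN^\top,\qquad P\in\mathbb R^{n\times r_+},\quad N\in\mathbb R^{n\times r_-}.$$

Fix $t>\epsilon$ and set $T:=S+tI$. By (6),

$$\mathrm{tr}(ZTZ^\top)>0\quad\text{for all nonzero }Z\in\mathcal T_V.\tag{7}$$

### 3.1 Separating the Low-Rank Part

**Lemma 3** *There are a diagonal matrix $\Omega$ and a $p\times p$ matrix $M\succeq0$ such that*

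$$T\preceq\Omega+NN^\top,\tag{8}$$

$$V\Omega V^\top\preceq M+VPP^\top V^\top,\tag{9}$$

$$\mathrm{tr}(M)\le\omega_L(V)+n(t+\epsilon).\tag{10}$$

*If $p\ge r_-+2$, then at most $r_-$ diagonal entries of $\Omega$ are nonpositive.*

*Proof* The minimization in (4) is strictly feasible, so its dual optimum is attained with no duality gap. Hence there is a diagonal $D$ with

$$E:=C-L-D\succeq0,\qquad\mathrm{tr}(VEV^\top)=\omega_L(V).$$

Let $\Omega:=\Lambda+tI-D$. Then $T=\Omega-E-L$, which gives (8).

Let $|VSV^\top|$ denote the matrix absolute value, and put

$$M:=VEV^\top+tVV^\top+|VSV^\top|.$$

Since $\Omega=S+tI+E+L$, we obtain (9). Inequality (10) follows from $\|V\|_F^2=n$ and $\mathrm{tr}|VSV^\top|\le\|VS\|_F\|V\|_F\le n\epsilon$.

Finally, suppose that $\Omega_{ii}\le0$ on a set $B$ of $r_-+1<p$ indices. Choose $x\ne0$ supported on $B$ with $N^\top x=0$, and a unit vector $a$ orthogonal to the columns of $V_B$. Then $ax^\top$ is a nonzero element of $\mathcal T_V$, while $x^\top Tx\le0$ by (8). This contradicts (7). ∎

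### 3.2 Least-Norm Corrections

When $V$ has full rank, the matrix $ax^\top$ need not be tangent. We correct it by a small matrix that annihilates $m$ prescribed vectors. This imposes $mp$ linear equations on the correction, but it costs only $m$ in the denominator below.

**Lemma 4** *Let $W\succ0$ be diagonal and let $K\in\mathbb R^{n\times m}$. Let $\mathcal A\subseteq\mathbb R^p$ be a subspace of dimension $q>m$, with orthogonal projector $Q$. For every $x\in\mathbb R^n$ there are a unit vector $a\in\mathcal A$ and a matrix $Y\in\mathbb R^{p\times n}$ such that*

$$ax^\top-Y\in\mathcal T_V,\qquad YK=0,\qquad\mathrm{tr}(YWY^\top)\le\frac1{q-m}\sum_iW_{ii}\,x_i^2\,\|QV_i\|_2^2.$$

*Proof* The space $\mathcal T_V$ is invariant under column scaling. Replacing $x,Y,K$ by $W^{1/2}x$, $YW^{1/2}$, $W^{-1/2}K$, we may assume that $W=I$.

Let $\Pi$ be the orthogonal projector onto $\ker K^\top$, and let $\mathcal Y:=\{Y:YK=0\}$. Define linear maps $\Phi:\mathcal Y\to\mathbb R^n$ and $\Psi:\mathcal A\to\mathbb R^n$ by

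$$\Phi(Y)_i=V_i^\top Y_i,\qquad\Psi(a)_i=x_iV_i^\top a.$$

The tangency requirement is $\Phi(Y)=\Psi(a)$. Since the $V_i$ are unit vectors, $\|\Phi\|_2\le1$. The $i$th component of $\Phi$ is represented by $V_ie_i^\top\Pi\in\mathcal Y$, whose squared norm is $\Pi_{ii}$. Therefore

$$\|\Phi\|_F^2=\mathrm{tr}(\Pi)\ge n-m,\qquad\|\Psi\|_F^2=\sum_ix_i^2\|QV_i\|_2^2.$$

If $\Psi$ is not injective, take a unit vector $a$ in its kernel and $Y=0$.

Otherwise, $\mathcal P:=\{Y\in\mathcal Y:\Phi(Y)\in\mathrm{range}\,\Psi\}$ has codimension at most $n-q$ in $\mathcal Y$. On $\mathcal P$ we can write $\Phi=\Psi\alpha$ for a linear map $\alpha:\mathcal P\to\mathcal A$. Each vector in an orthonormal basis of $\mathcal Y\cap\mathcal P^\perp$ contributes at most one to $\|\Phi\|_F^2$. Hence

$$q-m\le\|\Phi\|_F^2-(n-q)\le\|\Psi\alpha\|_F^2\le\|\Psi\|_F^2\,\|\alpha\|_2^2.$$

In particular, $\alpha\ne0$. Choose $Y\in\mathcal P$ with $\|\alpha(Y)\|_2=1$ and $\|Y\|_F=1/\|\alpha\|_2$, and take $a=\alpha(Y)$. ∎

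**Lemma 5** *If $p\ge r+r_-+2$, then*

$$\mathrm{gap}(V)\le nt+\frac{\mathrm{tr}(M)}{p-r-r_--1}.$$

*Proof* Let $B:=\{i:\Omega_{ii}\le0\}$, so that $|B|\le r_-$ by Lemma 3. The subspace

$$\mathcal A:=\{a\in\mathbb R^p:\ a^\top VP=0,\ a^\top V_B=0\}$$

has dimension $q\ge p-r$. Let $Q$ be its projector. Obtain $W$ from $\Omega$ by replacing the entries indexed by $B$ with $1$. Then $W\succ0$ and $W\succeq\Omega$. Because $QV_i=0$ for $i\in B$, we may define a diagonal matrix $\Delta$ by

$$\Delta_{ii}:=\frac{W_{ii}\|QV_i\|_2^2}{q-r_--1}=\frac{\Omega_{ii}\|QV_i\|_2^2}{q-r_--1}.$$

Given $x\in\mathbb R^n$, apply Lemma 4 with $K=[N,\ Tx]$ and $m=r_-+1$, and insert $Z=ax^\top-Y$ in (7). The cross term vanishes because $YTx=0$. Using $YN=0$ and (8), we get

$$0\le x^\top Tx+\mathrm{tr}(YTY^\top)\le x^\top Tx+\mathrm{tr}(YWY^\top)\le x^\top(T+\Delta)x.$$

The matrix $\Delta$ does not depend on $x$, so $S+tI+\Delta\succeq0$. Since $QVP=0$, inequality (9) gives

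$$(q-r_--1)\,\mathrm{tr}(\Delta)=\mathrm{tr}(QV\Omega V^\top Q)\le\mathrm{tr}(M).$$

The claim follows from part 2) of Lemma 1. ∎

### 3.3 Corrections by Anticommuting Matrices

Lemma 5 counts each negative eigenvalue of $L$ twice, because $\Omega$ may be indefinite. A correction with exactly known column norms avoids this, at the price of a larger coefficient.

**Lemma 6** *If $p\ge r+2$, then*

$$\mathrm{gap}(V)\le nt+\frac{p\,\mathrm{tr}(M)}{p-r-1}.$$

*Proof* Let $X^*=U^\top U$ solve (1), with $U\in\mathbb R^{n\times n}$. For every $k$ there are $k$ pairwise anticommuting real symmetric matrices whose squares are the identity, namely

$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-j)},\qquad j=1,\dots,k.$$

Place two such families on different tensor factors. This gives $\gamma_1,\dots,\gamma_p$ and $\gamma'_1,\dots,\gamma'_n$ of a common order $\ell$, with every $\gamma_a$ commuting with every $\gamma'_b$. The matrices

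$$G_i:=\sum_aV_{ai}\gamma_a,\qquad H_i:=\sum_bU_{bi}\gamma'_b$$

are symmetric and orthogonal, and $H_iH_j+H_jH_i=2X^*_{ij}I$.

For $\Xi=[\xi_1,\dots,\xi_p]\in\mathbb R^{\ell\times p}$, define vectors in $\mathbb R^\ell$ by

$$\chi_i:=G_iH_i\,\Xi V_i,\qquad z_{ai}:=H_i\xi_a-\gamma_a\chi_i.$$

Then $\sum_aV_{ai}z_{ai}=H_i\Xi V_i-G_i\chi_i=0$. Thus each of the $\ell$ coordinates of the array $(z_{ai})$ is a matrix in $\mathcal T_V$. Summing (7) over these coordinates gives

$$\sum_{i,j}T_{ij}\sum_az_{ai}^\top z_{aj}\ge0.\tag{11}$$

Now restrict $\Xi$ to the subspace $\mathcal K$ defined by

$$\sum_a\gamma_a\xi_a=0,\qquad\Xi VP=0,\qquad[\chi_1,\dots,\chi_n]N=0.$$

These are $(r+1)\ell$ linear equations, so $\dim\mathcal K\ge(p-r-1)\ell$.

We expand (11). The cross terms vanish, since

$$\sum_a(H_i\xi_a)^\top\gamma_a\chi_j=\Big(H_i\sum_a\gamma_a\xi_a\Big)^\top\chi_j=0.$$

By the symmetry of $T$ and Lemma 1,

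$$\sum_{i,j}T_{ij}H_iH_j=\langle T,X^*\rangle I=(nt-\mathrm{gap}(V))I.$$

Hence, for $\Xi\in\mathcal K$,

$$\begin{aligned}(\mathrm{gap}(V)-nt)\|\Xi\|_F^2&\le p\sum_{i,j}T_{ij}\chi_i^\top\chi_j\le p\sum_i\Omega_{ii}\|\chi_i\|_2^2\\&=p\,\mathrm{tr}(\Xi V\Omega V^\top\Xi^\top)\le p\,\mathrm{tr}(\Xi M\Xi^\top).\end{aligned}$$

The last three steps use (8), the identity $\|\chi_i\|_2=\|\Xi V_i\|_2$, and (9), in that order.

The form $\Xi\mapsto\mathrm{tr}(\Xi M\Xi^\top)$ is positive semidefinite and has trace $\ell\,\mathrm{tr}(M)$. Summing over an orthonormal basis of $\mathcal K$ therefore gives

$$(\mathrm{gap}(V)-nt)\dim\mathcal K\le p\,\ell\,\mathrm{tr}(M),$$

which proves the claim. ∎

**Theorem 2** *Let $C$ and $L$ be real symmetric matrices, where $L$ has rank $r$ and $r_-$ negative eigenvalues. Let $V$ be an $\epsilon$-stationary point of (2).*

*1) If $p\ge r+r_-+2$, then*

$$\mathrm{gap}(V)\le n\epsilon+\frac{\omega_L(V)+2n\epsilon}{p-r-r_--1}.$$

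*2) If $p\ge r+2$, then*

$$\mathrm{gap}(V)\le n\epsilon+\frac{p\,(\omega_L(V)+2n\epsilon)}{p-r-1}.$$

*Proof* Insert (10) in Lemmas 5 and 6, and let $t\downarrow\epsilon$. ∎

If $C-L$ is diagonal, then $\omega_L(V)=0$. So for $p\ge\mathrm{mr}(C)+2$, approximate stationarity implies approximate optimality, with constants that do not depend on the size or conditioning of $C$.

## 4 Sharpness and Applications

### 4.1 Sharpness

Let $n=2p$, $s_j:=e_j+e_{p+j}$ and $d_j:=e_j-e_{p+j}$. For $\theta>0$ and positive weights $\rho_1,\dots,\rho_p$, define

$$C_0:=\theta\,yy^\top-\sum_{j=1}^p\rho_j^2s_js_j^\top,\qquad y:=\sum_{j=1}^p\rho_js_j,\qquad\bar V:=[I_p,\ -I_p].\tag{12}$$

We have $\mathcal F(\bar V)=0$. A point whose columns are all equal has value

$$4\theta\Big(\sum_j\rho_j\Big)^2-4\sum_j\rho_j^2.\tag{13}$$

The next lemma is a special case of results in [8]. We include a short proof.

**Lemma 7** *The point $\bar V$ is second-order stationary for $C_0$ if $(p-1)\theta\le1$. It is a local maximizer if $(p-1)\theta<1$.*

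*Proof* For $A\in\mathbb R^{p\times p}$, let $h(A):=\|A\|_F^2-\theta\|Ae\|_2^2$. If $A$ has zero diagonal, the Cauchy–Schwarz inequality in each row gives

$$h(A)\ge(1-(p-1)\theta)\|A\|_F^2.$$

Since $\bar VC_0=0$, we have $S=-C_0$ and $\bar VS=0$. For $Z\in\mathcal T_{\bar V}$, the matrix with columns $A_j=\rho_jZs_j$ has zero diagonal, and $\mathrm{tr}(ZSZ^\top)=h(A)$. This proves the first statement.

For a feasible $V$ near $\bar V$, put $A_j=\rho_jVs_j$. This vector is orthogonal to $Vd_j$, which tends to $2e_j$ as $V\to\bar V$. So the diagonal of $A$ is $o(\|A\|_F)$, and

$$-\mathcal F(V)=h(A)\ge\big(1-(p-1)\theta-o(1)\big)\|A\|_F^2.$$

This proves the second statement. ∎

**Proposition 1** *1) For all $1\le k\le n-1$, there is an $n\times n$ cost with $\mathrm{mr}(C)=k$ for which (2) has a nonglobal local maximizer at $p=\min\{k,n-k\}$.*

*2) For all $r_+,r_-\ge0$ and $p\ge r+2$, where $r=r_++r_-$, there are a cost $C$, a matrix $L$ with this signature and a second-order stationary point $V$ such that*

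$$\mathrm{gap}(V)>0\qquad\text{and}\qquad\mathrm{gap}(V)\ge\frac{\omega_L(V)}{p-r-1}.$$

*Proof* Part 1): Take $\rho_j=1$ and $(p-1)\theta<1<p\theta$. By Lemma 7 and (13), $\bar V$ is a nonglobal local maximizer for $C_0$. All four $p\times p$ blocks of $C_0$ equal the nonsingular matrix $\theta ee^\top-I$.

If $k=p$, pad $C_0$ with zero rows and columns, and extend $\bar V$ by arbitrary unit columns. The resulting cost has rank $p$ and an off-diagonal block of rank $p$. Thus $\mathrm{mr}(C)=p$.

If $k=n-p>p$, pad $C_0$ and add the adjacency matrix of the path $1,\,2p+1,\,2p+2,\dots,n$. Extend $\bar V$ by copies of its first column. The path terms are then maximal, so this is still a local maximizer. A point with equal columns is still strictly better. Theorem 1 now gives $\mathrm{mr}(C)\le n-p$.

For the reverse inequality, let $D$ be diagonal and suppose that $(C+D)x=0$, with $x_n=0$ and $x_j=0$ for $2\le j\le p$. Rows $n,n-1,\dots,2p+1$ successively force $x$ to vanish on the whole path, including vertex $1$. Rows $1,\dots,p$ then force $x_{p+1}=\dots=x_{2p}=0$. Thus $p$ linear conditions reduce the kernel to zero, and $\mathrm{rank}(C+D)\ge n-p$.

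Part 2): Let $q=p-r\ge2$ and $\theta=1/(p-1)$. Take $\rho_j=q/(q-1)$ for $j\le r$ and $\rho_j=1$ otherwise. Then $\sum_j\rho_j=q(p-1)/(q-1)$, and (13) gives

$$\mathrm{gap}(\bar V)\ge\frac{4q}{q-1}.$$

Choose

$$L=\sum_{j\le r_+}\rho_j^2d_jd_j^\top-\sum_{r_+<j\le r}\rho_j^2s_js_j^\top.$$

Each $s_js_j^\top+d_jd_j^\top$ is diagonal. Hence $C_0-L$ differs by a diagonal matrix from

$$E=\theta yy^\top+\sum_{j>r}d_jd_j^\top\succeq0.$$

Since $\bar Vy=0$ and $\bar Vd_j=2e_j$, we obtain $\omega_L(\bar V)\le\mathrm{tr}(\bar VE\bar V^\top)=4q$. ∎

### 4.2 Spectral Bounds

**Corollary 1** *Let $p\ge2$ and let $V$ be second-order stationary. For every diagonal $D$ and every $s\ge1$,*

$$\mathrm{gap}(V)\le\frac{4n}{p}\,\sigma_{\lfloor(p+2)/4\rfloor}(C+D)\le4\cdot5^{1/s}\,\frac{n\,\|C+D\|_{(s)}}{p^{1+1/s}}.\tag{14}$$

*For every $p\ge2$, there is an instance with $n=2p$ and a second-order stationary point whose gap is at least $n\|C\|_{(s)}/p^{1+1/s}>0$.*

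*Proof* Let $k=\lfloor(p+2)/4\rfloor$. Let $L$ be the part of the spectral decomposition of $C+D$ belonging to its $k-1$ eigenvalues of largest modulus, or all of $C+D$ if $k>n$. Then $r+r_-\le2k-2\le(p-2)/2$, so the denominator in part 1) of Theorem 2 is at least $p/2$.

Diagonal terms cancel in (4), and every $X\in\mathcal E$ has trace $n$. Hence $\omega_L(V)\le2n\sigma_k(C+D)$, which proves the first inequality. The second follows from $k\sigma_k^s\le\|C+D\|_{(s)}^s$ and $k\ge p/5$.

For the last statement, use (12) with $\rho_j=1$ and $\theta=1/(p-1)$. The gap is at least $4$ by (13). The matrix $C_0$ has $p$ nonzero eigenvalues, each of modulus at most $2$, so $n\|C_0\|_{(s)}/p^{1+1/s}\le4$. ∎

### 4.3 Maxcut SDP Relaxation

Consider a simple graph with $m$ edges and adjacency matrix $A$. The maxcut cost equals $-A/4$ up to a diagonal matrix. Its range is at least $m/2$, so the guarantees in [7, 11] are of order $m/p$. The following bounds hold at every second-order stationary point.

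*Dense graphs.* For $p\ge2$, taking $s=2$ in (14) gives

$$\mathrm{gap}(V)\le\frac{n\sqrt{10m}}{p^{3/2}}\le\frac{\sqrt5\,n^2}{p^{3/2}}.$$

Thus rank $O(\delta^{-2/3})$ guarantees an additive error $\delta n^2$ for $0<\delta<1$.

*Expanders.* Suppose the graph is $d$-regular, with $d\ge1$, and all eigenvalues of $A$ on $e^\perp$ have modulus at most $\lambda$. Take $L=-\frac d{4n}ee^\top$, so that $r=r_-=1$ and $\omega_L(V)\le n\lambda/2$. For $p\ge4$, Theorem 2 gives

$$\mathrm{gap}(V)\le\frac{n\lambda}{2(p-3)}.$$

The earlier guarantee is of order $nd/p$.

## 5 Conclusions

Among rank thresholds that depend only on $n$ and $\mathrm{mr}(C)$, the best one is $1+\min\{\mathrm{mr}(C),\,n-\mathrm{mr}(C)\}$, and the maximum cut rank refines it for individual costs. For $p\ge r+2$, any symmetric matrix of rank $r$ can be subtracted from the cost before the gap of a second-order stationary point is estimated.

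For positive semidefinite $L$, the optimal coefficient of $\omega_L(V)$ is $1/(p-r-1)$. When $L$ has negative eigenvalues, we have shown only that it lies between $1/(p-r-1)$ and the coefficients in Theorem 2. Its exact value in that case is left open.
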